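\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_\beta}
\newcommand{\OBJ}{\mathtt{OBJ}}

\title{Pacing Factors as Certificates: A Short Proof of Equilibrium Optimality in the Liquid Payment Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Liquid Payment Auction (LPA) of Li et al.\ (KDD 2025) allocates the traffic of an e-commerce platform among sellers with budget and return-on-investment constraints. Their main theorem states that, in a Bayesian model with uniform bidding, every pacing equilibrium maximizes liquid welfare plus weighted user experience. Its proof combines strong duality and the KKT conditions with a separate theorem that all equilibria have the same outcome. In this paper, we prove the theorem from two elementary facts: a minimum is at most a weighted average, and sorting maximizes the total score. We use the same model, with nonnegative integrable values and user experience metrics and with slots ordered by exposure, and we do not need its no-ties assumption. Under that assumption, uniqueness of the equilibrium outcome up to a null set becomes the equality case of the proof. We also give short, self-contained proofs, again assuming no ties, that a greatest equilibrium exists and that truthful reporting is optimal for stock-constrained sellers.
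\end{abstract}

\section{Introduction}

\emph{QuanZhanTui} is a marketing service in which sellers compete for all the traffic of an e-commerce platform, with no boundary between sponsored and organic positions. Li et al.~\cite{Li25} proposed the Liquid Payment Auction (LPA) for this service. Their main result \cite[Theorem 4.4]{Li25} is that every pacing equilibrium of LPA maximizes the platform objective, the sum of liquid welfare and weighted user experience. Why should sellers who only watch their own budgets reach a global optimum? And must we understand the whole set of equilibria to know that one of them is optimal?

The known proof starts from the optimum. It applies strong duality to a program with one vector of variables for each possible request, and uses the KKT conditions to show that the optimal multipliers form an equilibrium. This produces \emph{one} optimal equilibrium. To reach \emph{every} equilibrium, it invokes uniqueness of the equilibrium outcome \cite[Theorem 4.2]{Li25}. That step is the longest. It constructs a greatest equilibrium and compares it with any other through a bubble-sort decomposition of the two rankings.

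We start from the equilibrium. A seller's liquid welfare is the smaller of two numbers: her value divided by her target return on investment (ROI), and her budget. It is therefore at most their weighted average, with her pacing factor as the weight. After this replacement, the objective is a constant plus the total rank score, which LPA maximizes. The equilibrium conditions say exactly that the replacement loses nothing at the LPA allocation. This is the entire argument.

Our contributions, all in the model of Section~\ref{sec:model}, are as follows.
\begin{itemize}
\item We prove that every pacing equilibrium is optimal among all fractional allocations, by one chain of inequalities (Theorem~\ref{thm:opt}). The proof uses no strong duality, KKT conditions, or uniqueness result, and it allows ties.
\item When ties have probability zero, we recover all three parts of \cite[Theorem 4.2]{Li25}: existence, a greatest equilibrium, and almost sure uniqueness of the outcome (Theorem~\ref{thm:structure}). Uniqueness now follows from optimality, reversing the original dependence.
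\item Under the same assumption, we derive the incentive compatibility result \cite[Theorem 4.5]{Li25} from the same sorting fact (Theorem~\ref{thm:ic}). This part is included for completeness and is not shorter than the original.
\end{itemize}

\subsection{Related Work}

\textbf{Duality in budgeted allocation} is the origin of our method, and we claim no novelty for the method itself. Everett~\cite{Everett63} showed that suitable multipliers certify optimality with no regularity assumptions. Ranking by scaled bids while charging unscaled bids is familiar from the AdWords problem~\cite{MSVV07}, whose linear programming dual is used in \cite{BJN07,DH09}. Our upper bound is a multi-slot version of that dual with a user experience term. A similar dual function appears in \cite[Eq.~(3)]{Chen24}. The closest work is \cite{Li25} itself, which writes down the same Lagrangian and observes that optimal multipliers satisfy the pacing conditions. Our simplification is to prove the converse implication directly. We know of no other proof of their theorem.

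\textbf{Greatest pacing equilibria} were constructed for first-price auctions by Conitzer et al.~\cite{Conitzer22}, for bid-discount first-price auctions by Chen et al.~\cite{Chen24}, and for smoothed mechanisms with monotone payments by Afiouni and Kroer~\cite{AK26}. These works, like \cite{Li25}, take the supremum of the budget-feasible profiles. We follow them, but omit the intermediate step of closure under pairwise maxima. What remains is essentially Tarski's argument~\cite{Tarski55}, applied directly to the payments.

\textbf{Efficiency under first-price pacing} is studied in two recent papers. Afiouni and Kroer~\cite{AK26} obtain a tight factor of $1/2$ for liquid welfare in bid-maximizing pay-your-bid mechanisms. Liu, Shen and Wang~\cite{LSW26} obtain a tight factor of $1/2$ for revenue under budget and return-on-spend constraints. In those mechanisms a winner pays her paced bid. LPA charges the unpaced bid, so those results do not give the exact optimality considered here.

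\section{Problem Formulation}\label{sec:model}

We use the Bayesian formulation of \cite[Section 4]{Li25}.

\textbf{Auction process.}
There are $n$ sellers and $m$ slots with exposure rates $\beta_1\ge\dots\ge\beta_m\ge0$. We put $\beta_j=0$ for $j>m$. A request $q$ is drawn from a distribution $D$ on a space $Q$. Per unit of exposure, seller $i$ generates sales $v_i(q)$ and user experience $e_i(q)$, where $v_i$ and $e_i$ are nonnegative and integrable. All expectations are over $q\sim D$, and we usually omit the argument $q$.

The set of feasible exposure vectors is
\[
\F=\Bigl\{\Bigl(\sum_{j\in[m]}\beta_jz_{ij}\Bigr)_{i\in[n]}:\ z\in\R_{\ge0}^{n\times m}\text{ has all row and column sums at most }1\Bigr\}.
\]
An \emph{allocation} is a measurable map $y:Q\to\F$.

\textbf{Seller model.}
Seller $i$ has a budget $B_i$ for $T$ requests and a target ROI $\tau_i>0$. We write
\[
w_i=\frac{v_i}{\tau_i},\qquad \rho_i=\frac{B_i}{T},\qquad P_i(y)=\E[w_iy_i].
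\]
Her \emph{liquid welfare} under $y$ is $\min\{P_i(y),\rho_i\}$. She is a \emph{stock-constrained value maximizer}: she maximizes this quantity, subject to the constraint that her expected payment does not exceed it.

\textbf{Platform objective.}
For a fixed $\kappa>0$, the platform maximizes
\[
\OBJ(y)=\sum_{i\in[n]}\Bigl(\min\{P_i(y),\rho_i\}+\kappa\,\E[e_iy_i]\Bigr)
\]
over all allocations $y$.

\textbf{Conventions.}
The ordering of the slots, nonnegativity, and integrability are implicit in \cite{Li25}, where $v_i$ and $e_i$ are quantities such as sales and click-through rates. The sign convention cannot simply be dropped. With one seller, $\beta_1=1$, $v_1=0$ and $e_1=-1$, leaving the slot empty is better than any auction that fills it.

\section{Liquid Payment Auction}

In this section, we recall the auction and illustrate the proof on a small instance.

\subsection{Auction Rule of LPA}

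Under uniform bidding, seller $i$ bids $a_iw_i(q)$ for a \emph{pacing factor} $a_i\in[0,1]$. The vector $a\in[0,1]^n$ is a \emph{pacing profile}.

\begin{definition}[LPA \cite{Li25}]
Given $a$ and $q$, LPA lists the sellers in nonincreasing order of the \emph{rank scores}
\[
s_i^a(q)=a_iw_i(q)+\kappa e_i(q).
\]
If seller $i$ is in position $k$, she receives exposure $x_i^a(q)=\beta_k$ and is charged $w_i(q)x_i^a(q)$.
\end{definition}

Ties may be broken by any measurable rule. Thus $x^a$ is an allocation, and $P_i(x^a)$ is the expected charge to seller $i$. Her final payment is this charge capped at her reported budget $\rho_i$.

\subsection{Theoretical Motivation}

A pacing factor has two uses. It sets a seller's bids, and it gives a linear upper bound on her liquid welfare.

\begin{example}
Take one slot, $\beta_1=\kappa=1$, and $q$ uniform on $[0,1]$. Seller~1 has $w_1=1$, $e_1=0$ and $\rho_1=\frac12$. Seller~2 has $w_2=0$, $e_2(q)=q$ and $\rho_2=1$. At $a=(\frac12,1)$, seller~1 wins when $q<\frac12$ and spends exactly her budget. The objective is $\frac12+\frac38=\frac78$. To see that this is optimal, use $a_1=\frac12$ as a weight. Since $\min\{P_1(y),\frac12\}\le\frac12P_1(y)+\frac14$, every allocation satisfies
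\[
\OBJ(y)\le\tfrac14+\E\bigl[\tfrac12y_1+qy_2\bigr]\le\tfrac14+\E\bigl[\max\{\tfrac12,q\}\bigr]=\tfrac78 .
\]
\end{example}

\section{Theoretical Analysis of LPA}

In this section, we first prove the main theorem and then turn to the other properties of pacing equilibrium.

\subsection{Optimality of Pacing Equilibrium}

In equilibrium, a seller whose expected charge exceeds her budget has lowered her pacing factor to $0$, and a seller with budget left has raised it to $1$.

\begin{definition}[pacing equilibrium \cite{Li25}]
A profile $a\in[0,1]^n$ is a \emph{pacing equilibrium} if, for every seller $i$,
\begin{align}
a_i>0\ &\Longrightarrow\ P_i(x^a)\le\rho_i,\tag{E1}\label{E1}\\
a_i<1\ &\Longrightarrow\ P_i(x^a)\ge\rho_i.\tag{E2}\label{E2}
\end{align}
\end{definition}

We need the fact that sorting maximizes the total score. This is a form of the rearrangement inequality \cite[Chapter X]{HLP52}, and the proof in \cite{Li25} also uses it. We include the standard argument. The strict case is needed only in Section~\ref{sec:properties}.

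\begin{lemma}\label{lem:sort}
Let $s_1\ge\dots\ge s_n\ge0$ and $x=(\beta_1,\dots,\beta_n)$. Then $s\cdot y\le s\cdot x$ for every $y\in\F$. The inequality is strict if the $s_i$ are distinct and $y\ne x$ is a permutation of $x$.
\end{lemma}

\begin{proof}
Let the matrix $z$ represent $y$, and fix $k\in[n]$. The numbers $c_j=\sum_{i\le k}z_{ij}$ lie in $[0,1]$ and sum to at most $k$, so
\[
\sum_{i\le k}y_i=\sum_{j}\beta_jc_j\le k\beta_k+\sum_{j}(\beta_j-\beta_k)c_j\le k\beta_k+\sum_{j\le k}(\beta_j-\beta_k)=\sum_{i\le k}x_i .
\]
Hence $d_k:=\sum_{i\le k}(x_i-y_i)\ge0$, and summation by parts gives
\[
s\cdot(x-y)=\sum_{k<n}(s_k-s_{k+1})d_k+s_nd_n\ge0 .
\]
If $y\ne x$ is a permutation of $x$, then $d_n=0$, so $d_k>0$ for some $k<n$. For distinct scores, the sum is then positive.
\end{proof}

The following is \cite[Theorem 4.4]{Li25}, with no assumption on ties.

\begin{theorem}\label{thm:opt}
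In the model of Section~\ref{sec:model}, let $a$ be any pacing equilibrium. Then $\OBJ(y)\le\OBJ(x^a)$ for every allocation $y$.
\end{theorem}

\begin{proof}
The minimum of two numbers is at most any weighted average of them, so
\begin{equation}\label{eq:average}
\min\{P_i(y),\rho_i\}\le a_iP_i(y)+(1-a_i)\rho_i .
\end{equation}
For $y=x^a$ this is an equality: either $P_i(x^a)=\rho_i$, or $P_i(x^a)<\rho_i$ and $a_i=1$ by \eqref{E2}, or $P_i(x^a)>\rho_i$ and $a_i=0$ by \eqref{E1}. Add $\kappa\E[e_iy_i]$ to \eqref{eq:average} and sum over $i$. With $C=\sum_i(1-a_i)\rho_i$, we obtain
\begin{equation}\label{eq:chain}
\OBJ(y)\ \le\ C+\E[s^a\cdot y]\ \le\ C+\E[s^a\cdot x^a]\ =\ \OBJ(x^a),
\end{equation}
where the middle step is Lemma~\ref{lem:sort}, applied at each request with the sellers numbered in rank order.
\end{proof}

\subsection{Properties of Pacing Equilibrium}\label{sec:properties}

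The proof of the main theorem is complete. For the remaining results we exclude ties, as \cite{Li25} does.

\begin{assumption}\label{ass:ties}
For every $a\in[0,1]^n$, the scores $s_1^a,\dots,s_n^a$ are almost surely distinct.
\end{assumption}

This follows from \cite[Assumption 4.1]{Li25}. That assumption is written for all real coefficients, and must be read as excluding the case in which they all vanish. We use it only for the fixed $\kappa>0$.

\begin{theorem}\label{thm:structure}
In the model of Section~\ref{sec:model} and under Assumption~\ref{ass:ties}:
\begin{enumerate}
\item A pacing equilibrium exists.
\item Some pacing equilibrium $a^*$, necessarily unique, is coordinatewise at least every other.
\item Any two pacing equilibria give the same allocation and charges for almost every request.
\end{enumerate}
\end{theorem}

Property 3 is worded for every request in \cite{Li25}, but the almost sure statement is the one proved there.

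\begin{proof}
\textbf{Properties 1 and 2:}
Write $P_i(a)$ for $P_i(x^a)$. Raising another seller's factor cannot improve the rank of $i$, so $P_i(a)$ is nonincreasing in $a_k$ for $k\ne i$. It is also continuous in $a$. Indeed, at a request with no tie under $a$, the ranking is constant near $a$, and dominated convergence applies with the bound $\beta_1w_i$.

Let $\Omega$ be the set of profiles satisfying \eqref{E1} for all sellers. It contains $0$ and every equilibrium. Put $a_i^*=\sup_{a\in\Omega}a_i$. It suffices to show that $a^*$ is an equilibrium.

Suppose $a_i^*>0$. Every $a\in\Omega$ with $a_i>0$ satisfies $P_i(a_i,a^*_{-i})\le P_i(a)\le\rho_i$. Letting $a_i\to a_i^*$ gives $P_i(a^*)\le\rho_i$, so \eqref{E1} holds.

Suppose $a_i^*<1$ and $P_i(a^*)<\rho_i$. A small increase of $a_i^*$ keeps $P_i$ below $\rho_i$ and increases no other $P_k$. The new profile lies in $\Omega$, contrary to the definition of $a_i^*$. So \eqref{E2} holds.

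\textbf{Property 3:}
Let $a$ and $a'$ be equilibria. Both are optimal by Theorem~\ref{thm:opt}, so \eqref{eq:chain} is tight at $y=x^{a'}$. The nonnegative variable $s^a\cdot(x^a-x^{a'})$ thus has mean zero and vanishes almost surely. By the strict case of Lemma~\ref{lem:sort}, $x^a=x^{a'}$ almost surely. The allocation determines the charges.
\end{proof}

Finally, we recover \cite[Theorem 4.5]{Li25}. We follow its case analysis, and account explicitly for the change that a misreport causes in the other sellers' pacing factors. For this we use the quantity of \cite[Lemma 4.3]{Li25}, whose sign follows from two applications of Lemma~\ref{lem:sort}.

\begin{theorem}\label{thm:ic}
In the model of Section~\ref{sec:model}, fix the reports of all sellers except $i$, and suppose Assumption~\ref{ass:ties} holds when $i$ is truthful. Let $a$ be a pacing equilibrium for her true report $(B_i,\tau_i)$, and let $a'$ be one for a report $(B_i',\tau_i')$. If the second outcome gives her strictly greater true liquid welfare, then it violates her true payment constraint. The first outcome satisfies that constraint.
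\end{theorem}

\begin{proof}
A truthful seller pays exactly her liquid welfare, which proves the last claim. Let $x$ and $x'$ be the two allocations, and let $w_i,\rho_i,P_i$ refer to her true parameters. Suppose she gains. Then $P_i(x')>P_i(x)\ge0$ and $P_i(x)<\rho_i$, so $a_i=1$. After the misreport she bids $cw_i$, where $c=a_i'\tau_i/\tau_i'$. There are two cases.

(a) $c>1$. Then $\tau_i'<\tau_i$ and $a_i'>0$. By \eqref{E1}, the budget cap does not reduce her charge. She pays $(\tau_i/\tau_i')P_i(x')>P_i(x')$, which violates her constraint.

(b) $c\le1$. Then $b=(c,a'_{-i})\in[0,1]^n$ and $x'=x^b$ almost surely. Since $x\ne x'$ with positive probability, Lemma~\ref{lem:sort} gives
\[
0<\E[s^a\cdot(x-x')]+\E[s^b\cdot(x'-x)]=\sum_{k\in[n]}(a_k-b_k)\bigl(P_k(x)-P_k(x')\bigr).
\]
The term $k=i$ is nonpositive because $a_i=1\ge c$. For $k\ne i$, the equilibrium conditions show that $a_k>b_k$ implies $P_k(x)\le\rho_k\le P_k(x')$, and that $a_k<b_k$ implies the reverse inequalities. Every term is thus nonpositive, so this case cannot occur.
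\end{proof}

\section{Conclusion}

In this paper, we showed that a pacing equilibrium of LPA certifies its own optimality. Its pacing factors define a linear upper bound on the platform objective, the auction maximizes that bound, and the equilibrium conditions make it tight. In the model of Section~\ref{sec:model}, this proves the main theorem of \cite{Li25} without strong duality, a comparison between equilibria, or an assumption on ties. When ties have probability zero, the same chain of inequalities also shows that the equilibrium outcome is almost surely unique.

\end{document}
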